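# Tight Graph Condensation Bounds for Graph Convolutional Networks, with and without Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph condensation replaces a large training graph by a small synthetic one. We determine how small that graph can be if it must reproduce, within $\epsilon$, the training loss of every norm-bounded graph convolutional network (GCN) of a given architecture. At any fixed depth $L$, the optimal number of nodes scales as $\epsilon^{-2L}$, up to logarithms and a factor linear in the number of parameters. The upper bound does not depend on the size or the degrees of the original graph. The lower bound holds at width two, against arbitrary synthetic features and arbitrary nonnegative propagation matrices. Thus optimizing a synthetic graph cannot improve on the worst-case exponent of neighbor sampling. Nonnegativity is the obstruction: negative edges bring the exponent down to at most $4$ at every fixed depth, and negative training weights bring it down further to $2$. Finally, we show that the whole loss landscape can be stored in $\tilde O(\epsilon^{-2})$ bits with only polynomial dependence on the depth, and that this exponent is optimal.

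**Keywords:** graph condensation, graph neural networks, coresets, multilevel Monte Carlo

## 1. Introduction

Graph convolutional networks (Kipf and Welling, 2017) are a standard model for learning on graphs, and training them repeatedly on a large graph is expensive. Graph condensation (Jin et al., 2022) synthesizes a small graph, with its own features, edges and labels, that stands in for the original during training. Many algorithms are available, but little is known about the trade-off between the size of the synthetic graph and its accuracy. Gupta et al. (2026) formulate this trade-off as an optimization problem. They also ask for methods that need no training on the full graph, and for size to be measured in bytes.

For independent examples the trade-off is classical. About $p/\epsilon^2$ sampled examples preserve the loss of all models with $p$ parameters. On a graph, the loss at one node depends on its entire $L$-hop neighborhood. Sampling $\epsilon^{-2}$ neighbors at each hop approximates one fixed GCN with $\tilde O(\epsilon^{-2L})$ queries, provided that degree ratios are bounded (Sato et al., 2022). A synthetic graph has much more freedom than a sample, since it can invent features, reweight edges and share nodes between neighborhoods. To our knowledge, it was not known whether this freedom avoids the exponent $2L$.

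In this paper we answer this question for condensed graphs that preserve the loss uniformly over the weights. For fixed depth, and up to logarithms, we prove the following.

1. Every graph has a condensation that is an unweighted forest with $p\,\epsilon^{-2L}$ nodes.
2. Some graphs require $\epsilon^{-2L}$ nodes whenever the synthetic weights are nonnegative, even though $p$ is only polylogarithmic in $1/\epsilon$. This holds for the absolute loss. For the logistic loss we prove the lower bound $\epsilon^{-2(L-1)}$.
3. If edges may have sign $-1$, then $p\,\epsilon^{-4}$ nodes suffice. If training weights may also be negative, then $p\,\epsilon^{-2}$ nodes suffice.
4. If the summary need not be a graph, then $\mathrm{poly}(p)\,\epsilon^{-2}$ bits suffice, with no other dependence on depth. The exponent $2$ is necessary.

For the upper bounds on nodes, we rewrite a GCN as a nested expectation and sample it. The degrees are removed by combining the spectral norm of the propagation matrix with the Frobenius norm of the features, as in the generalization analysis of Sun and Lin (2024). For the lower bound, we turn an arbitrary nonnegative synthetic graph into a Markov chain. Networks of width two force this chain to generate about $2\log(1/\epsilon)$ new bits at each step and to remember all of them, so it needs many states.

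**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Entropy $\mathsf H$ is measured in bits. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $0<\epsilon\le 1/2$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the results, and Section 5 discusses their limits.

## 2. Related Work

**Graph Condensation and Coarsening.** Jin et al. (2022) learn features and a nonnegative adjacency matrix by gradient matching. Gupta et al. (2025) select representative computation trees, which is the closest algorithmic idea to our forests. Loukas (2019) and Joly and Keriven (2024) control the error of coarsening through spectral quantities of the given graph. Bollen et al. (2023) compress a learning problem exactly by color refinement, with a size that depends on the graph.

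**Neighbor Sampling and Nested Expectations.** Neighbor sampling is due to Hamilton et al. (2017) and was analyzed by Sato et al. (2022). The same exponent arises for conditional sampling in multistage stochastic programming (Shapiro, 2006). Multilevel Monte Carlo (Giles, 2008) estimates a single nested expectation of fixed depth at cost close to $\epsilon^{-2}$ (Syed and Wang, 2023). Our signed construction uses this telescoping idea. We show that the estimator can be made accurate for all weights at once, and that it is itself a GCN run on a signed graph.

**Norm-Based Bounds and Sketches.** Weight-perturbation bounds were used by Neyshabur et al. (2018) for feedforward networks and by Liao et al. (2021) for GCNs. Ju et al. (2023) and Sun and Lin (2024) obtain degree-free generalization bounds. Without a graph, our problem is related to approximating zonoids (Bourgain et al., 1989) and to subspace sketches, for which Li et al. (2021) prove a lower bound of nearly $\epsilon^{-2}$ bits. Our lower bound on bits is an analogue of theirs.

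## 3. Preliminaries

### 3.1 Problem Setup

A graph on $n$ nodes is a tuple $G=(A,X,y,\mu)$. Here $A$ is a real symmetric matrix with zero diagonal, $X$ has rows $x_u\in\mathbb R^d$, the $y_u$ are labels, and the $\mu_u\in\mathbb R$ are training weights. The propagation matrix is
$$P=D^{-1/2}(A+I)D^{-1/2},\qquad D_{uu}=1+\sum_v|A_{uv}|,$$
with $D$ diagonal. We call $G$ *unsigned* if $A\ge0$ entrywise and $\mu$ is the uniform distribution on a training set $T$. In that case $P$ is symmetric and similar to a stochastic matrix, so $\|P\|\le1$.

**GCN.** Fix a depth $L\ge2$ and a width $h$. For $w=(W_1,\dots,W_L)$, with $W_1\in\mathbb R^{d\times h}$ and the other matrices in $\mathbb R^{h\times h}$, let
$$H_0=X,\qquad Z_t=PH_{t-1}W_t,\qquad H_t=\sigma(Z_t),\qquad R_G(w)=\sum_u\mu_u\,\ell(Z_L(u),y_u).\tag{1}$$
Narrower layers are obtained by padding with zeros. The number of parameters is $p=dh+(L-1)h^2$.

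**Condensation.** Given a set $\mathcal W$ of weights, a graph $G'$ is an *$\epsilon$-condensation* of $G$ if
$$\sup_{w\in\mathcal W}|R_{G'}(w)-R_G(w)|\le\epsilon .$$
Minimizing the risk on $G'$, under any regularizer or additional constraint, then solves the same problem on $G$ to within $2\epsilon$.

### 3.2 Probabilistic Background

For a random vector $Y$, let $\|Y\|_\psi=\inf\{s>0:\mathbb E e^{\|Y\|^2/s^2}\le2\}$. This is a norm. Jensen's inequality gives $\mathbb E\|Y\|\le\|Y\|_\psi$ and $\|\mathbb EY\|_\psi\le\|Y\|_\psi$. The next two lemmas are standard, and their proofs are in Appendix A.1.

**Lemma 3.1.** *Let $Y_i$ be independent centered random vectors, $S=\sum_iY_i$, and $V\ge\sum_i\|Y_i\|_\psi^2$. Then $\mathbb P(\|S\|\ge s)\le2e^{-s^2/(4V)}$ and $\|S\|_\psi\le4\sqrt V$.*

For $b\in\{0,1\}^k$, let $a(b)=(b_ib_j)_{i\le j}\in\{0,1\}^q$, where $q=k(k+1)/2$. For a set $S$ of these $q$ coordinates, let $\chi_S(b)=(-1)^{\sum_{e\in S}a(b)_e}$.

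**Lemma 3.2.** *If $S$ is uniformly random, then every $\gamma:\{0,1\}^k\to\mathbb R$ satisfies $\mathbb E_S|\sum_b\gamma(b)\chi_S(b)|\ge\|\gamma\|/\sqrt3$.*

Parities are combinations of ReLUs. For integers $0\le x\le q$,
$$(-1)^x=1-2\sigma(x)+4\sum_{j=1}^q(-1)^{j-1}\sigma(x-j).\tag{2}$$

### 3.3 Assumptions

**Assumption 3.3.** The original graph $G$ is unsigned and $\|X\|_F^2\le|T|$.

**Assumption 3.4.** $\mathcal W=\{w:\|W_t\|\le1\text{ for all }t\}$.

**Assumption 3.5.** For each label $y$, the loss $\ell(\cdot,y)$ is 1-Lipschitz and $|\ell(0,y)|\le1$.

These assumptions fix the scale. If instead $\|X\|_F^2\le B^2|T|$ and $\|W_t\|\le s_t$, homogeneity gives the same upper bounds with $\epsilon$ divided by $\max(1,B\prod_ts_t)$. The condensed graph need not satisfy Assumption 3.3.

We equip $\mathcal W$ with the distance $\sum_t\|W_t-W_t'\|$. By a volume argument, it has an $\eta$-net of size at most $(3L/\eta)^p$ for $\eta\le1$.

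## 4. Condensation Bounds

### 4.1 Bounds for Unsigned Graphs

**Theorem 4.1 (Upper Bound).** *Under Assumptions 3.3–3.5, $G$ has an unsigned $\epsilon$-condensation that is an unweighted forest with at most*
$$p\log(2L/\epsilon)\,(C/\epsilon)^{2L}$$
*nodes.*

The lower bound applies to a much larger class. A *nonnegative system* on $n'$ nodes consists of an entrywise nonnegative matrix $P'$, arbitrary features $X'$ and labels $y'$, and weights $\mu\ge0$. Its risk is defined by (1), with $P'$ in place of $P$. No symmetry or normalization is required.

**Theorem 4.2 (Lower Bound).** *Let $h\ge2$ and let $\mathcal W$ be as in Assumption 3.4. For each loss below there is an unweighted graph $G$ satisfying Assumption 3.3, with $d=O(L\log^2(1/\epsilon))$, such that every nonnegative system whose risk is within $\epsilon$ of $R_G$ on $\mathcal W$ obeys the stated bound.*

*(i) For $\ell(z,y)=|z_1-y|$, with real synthetic labels allowed, $n'\ge(C\,3^Ld^5\epsilon)^{-2L}$.*

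*(ii) For $\ell(z,y)=\ln(1+e^{-yz_1})$ with $y\in\{\pm1\}$, $n'\ge(C\,9^Ld^6\epsilon)^{-2(L-1)}$.*

For fixed $L$ and $h$, Theorems 4.1 and 4.2(i) match up to a power of $\log(1/\epsilon)$.

We prove the upper bound first. It is convenient to describe computation trees as formulas.

- A *formula of height 1* is a vector $\xi\in\mathbb R^d$. Its value is $\xi W_1$, its size is $1$, and its mass is $\|\xi\|$.
- A *formula of height $t\ge2$* is a finite list of pairs $(c_i,\Phi_i)$, where $c_i\ne0$ and $\Phi_i$ has height $t-1$. Its value is $\Phi(w)=\sum_ic_i\sigma(\Phi_i(w))W_t$. Its size is $1+\sum_i\mathrm{size}(\Phi_i)$, and its mass is $\sum_i|c_i|\,\mathrm{mass}(\Phi_i)$. The empty list is the zero formula.

Induction on the height shows that, on $\mathcal W$,
$$\|\Phi(w)\|\le\mathrm{mass}(\Phi),\qquad\|\Phi(w)-\Phi(w')\|\le\mathrm{mass}(\Phi)\sum_t\|W_t-W_t'\|.\tag{3}$$

**Lemma 4.3.** *Let $\Phi$ have height $L$ and let $r\ge0$. There is a tree with edge weights $\pm1$ and at most $2\,\mathrm{size}(\Phi)$ nodes whose root satisfies $Z_L=r\,\Phi(w)$ for all $w$. If all coefficients in $\Phi$ are positive, all edge weights are $+1$.*

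*Proof.* Create a node $u$ for each subformula $\Phi_u$, and give it the height of $\Phi_u$. Join $u$ to each child $v$ by an edge with the sign of the coefficient $c_v$. Below each node of height 1, attach a leaf of height 0 by a positive edge.

Set $\lambda(\mathrm{root})=r$ and $\lambda(v)=\lambda(u)c_v/P_{uv}\ge0$. If $u$ has height 1 and vector $\xi$, give its leaf $v$ the feature $\lambda(u)\xi/P_{uv}$. All other features are zero.

A node of height $s$ has $H_t=0$ for $t<s$. Hence a node $u$ of height $t$ receives nonzero messages in layer $t$ only from its children. Induction and the homogeneity of $\sigma$ give $Z_t(u)=\lambda(u)\Phi_u(w)$. ∎

Next we normalize the original graph. Let $r_0(u)=\|x_u\|$ and $r_t=Pr_{t-1}$, and write $r=r_L$. Induction gives $\|Z_t(u)\|\le r_t(u)$. Individual values $r(u)$ can grow with the degree, but
$$\frac1{|T|}\sum_{u\in T}r(u)^2\le\frac{\|P\|^{2L}\|X\|_F^2}{|T|}\le1.\tag{4}$$

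When $r_t(u)>0$, put $F_t(u)=Z_t(u)/r_t(u)$ and $Q_t(u,v)=P_{uv}r_{t-1}(v)/r_t(u)$. Then $Q_t(u,\cdot)$ is a probability distribution, and
$$F_1(u)=\xi_uW_1,\qquad F_t(u)=\mathbb E_{v\sim Q_t(u,\cdot)}\big[\sigma(F_{t-1}(v))\big]W_t,\tag{5}$$
where $\xi_u=(PX)_u/r_1(u)$ has norm at most one. When $r_t(u)=0$, we take $F_t(u)$ and all its estimators to be zero. Each $F_t(u)$ is the value of a formula of mass at most one. By (3) and (4), $R_G$ is therefore 1-Lipschitz on $\mathcal W$.

**Lemma 4.4.** *Suppose that each $u\in T$ has a random formula $\Phi_u$ of height $L$, size at most $s$ and mass at most $\Lambda$, where $\Lambda\ge1$. Suppose also that $\mathbb E\|\Phi_u(w)-F_L(u)\|\le\epsilon/8$ for every $w\in\mathcal W$. Then $G$ has an $\epsilon$-condensation that is a forest with edge weights $\pm1$, uniform training weights on its roots, and at most $Cs\Lambda^2p\,\epsilon^{-2}\log(2L\Lambda/\epsilon)$ nodes. It is unsigned if all coefficients are positive.*

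*Proof.* Let $\tilde r(u)=r(u)\mathbf 1\{r(u)\le8/\epsilon\}$. Draw $M$ independent pairs $(u,\Phi_u)$ with $u$ uniform in $T$. Realize each $\tilde r(u)\Phi_u$ by Lemma 4.3 and label its root $y_u$. Let $G'$ be the disjoint union.

For fixed $w$, the risk $R_{G'}(w)$ is an average of independent copies of $Y=\ell(\tilde r(u)\Phi_u(w),y_u)$. Since $r-\tilde r\le\epsilon r^2/8$, inequality (4) gives $|\mathbb EY-R_G(w)|\le\epsilon/4$. Moreover, $|Y|\le9\Lambda/\epsilon$ and $\mathbb EY^2\le4\Lambda^2$. Bernstein's inequality yields
$$\mathbb P\big(|R_{G'}(w)-\mathbb EY|>\epsilon/4\big)\le2e^{-cM\epsilon^2/\Lambda^2}.$$

Take a net of radius $\epsilon^2/(18\Lambda)$ and $M=\lceil C\Lambda^2p\,\epsilon^{-2}\log(2L\Lambda/\epsilon)\rceil$. With probability at least $1/2$, we have $|R_{G'}-R_G|\le\epsilon/2$ on the whole net. By (3), the difference $R_{G'}-R_G$ is $(9\Lambda/\epsilon)$-Lipschitz. It is therefore at most $\epsilon$ in absolute value on $\mathcal W$. ∎

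*Proof of Theorem 4.1.* Let $N=\lceil64/\epsilon^2\rceil+1$. Define $\Phi_t(u)$ by replacing each expectation in (5) with an average over $N$ independent samples. This formula has positive coefficients, mass at most one, and size at most $2N^{t-1}$. We claim that
$$\mathbb E\|\Phi_t(u)-F_t(u)\|^2+\frac{\mathbb E\|\Phi_t(u)\|^2}{N-1}\le\frac1{N-1}.\tag{6}$$

This is clear for $t=1$. For $t>1$, let $Y=\sigma(\Phi_{t-1}(v))$ with $v\sim Q_t(u,\cdot)$, and set $\alpha=\mathbb E\|Y\|^2$ and $\beta=\|\mathbb EY\|^2$. Put $e=\mathbb E\|\Phi_{t-1}(v)-F_{t-1}(v)\|^2$. The bias–variance decomposition and $\|W_t\|\le1$ bound the left side of (6) by
$$e+\frac{\alpha-\beta}N+\frac{\beta+(\alpha-\beta)/N}{N-1}=e+\frac\alpha{N-1}.$$
Since $\alpha\le\mathbb E\|\Phi_{t-1}(v)\|^2$, the claim follows by induction. Now apply Lemma 4.4 with $\Lambda=1$. ∎

We turn to the lower bound. For blocks $\mathbf b=(b^1,\dots,b^m)$, each in $\{0,1\}^k$, define
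$$\phi(\mathbf b)=(1,a(b^1),\dots,a(b^m))\in\{0,1\}^d,\qquad d=1+mq.$$
The constant coordinate has index $0$. For uniformly random $\mathbf b$ and $g:\mathbb R^d\to\mathbb R$, let
$$I_t^*(g)=\mathbb E\,\big|\mathbb E[g(\phi(\mathbf b))\mid b^t,\dots,b^m]\big|.$$

On the synthetic side, consider vectors $z_1,\dots,z_{n'}\in\mathbb R^d$ and a measure on paths of the form
$$\rho(v_1,\dots,v_m)=\pi(v_m)\prod_{t=2}^mP'_{v_tv_{t-1}},\qquad\pi\ge0,\quad P'\ge0.$$
Define
$$I_t(g)=\sum_{u=1}^{n'}\Big|\int_{\{v_t=u\}}g(z_{v_1})\,d\rho\Big|.$$
The following lemma is the main step.

**Lemma 4.5.** *Let $\eta\ge2^{-k/2}$. Suppose that the following hold for all $\alpha,\beta\in\mathbb R^d$, where $g_{\alpha,\beta}=\sigma(\langle\alpha,\cdot\rangle)-\sigma(\langle\beta,\cdot\rangle)$.*

*(a) $\big|\int\sigma(\langle\alpha,z_{v_1}\rangle)\,d\rho-\mathbb E\sigma(\langle\alpha,\phi(\mathbf b)\rangle)\big|\le\eta\|\alpha\|$.*

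*(b) $|I_t(g_{\alpha,\beta})-I_t^*(g_{\alpha,\beta})|\le\eta(\|\alpha\|+\|\beta\|)$ for $2\le t\le m$.*

*Then $n'\ge(Cd^4\eta)^{-2m}$.*

*Proof.* We may assume that $d^4\eta$ is below a small absolute constant, since otherwise the claim is trivial.

**Rounding the Features.** In this step, subscripts denote coordinates of a vector $z\in\mathbb R^d$. The function
$$\Delta(x,c)=\sigma(-x)+\sigma(x)-2\sigma(x-c/2)+2\sigma(x-c)$$
equals the distance from $x$ to $\{0,c\}$ when $c\ge0$. It is at least $|x|$ when $c<0$. Let
$$E_1(z)=\sigma(-z_0)+\sum_{e\ne0}\Delta(z_e,z_0).$$
Let $E_2(z)$ be the sum, over all blocks and all $i<j$, of
$$\sigma(z_{ij}-z_{ii})+\sigma(z_{ij}-z_{jj})+\sigma(z_{ii}+z_{jj}-z_{ij}-z_0).$$
Both functions vanish at every $\phi(\mathbf b)$. Both are signed sums of ReLUs whose weight vectors have total norm at most $Cd$. By (a), their integrals against $\rho$ are at most $Cd\eta$.

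Round $z$ to $\bar z$ by setting $\bar z_0=\sigma(z_0)$ and moving every other coordinate to the nearest point of $\{0,\sigma(z_0)\}$. Then $\|z-\bar z\|_1\le E_1(z)$. Read a bit string $\mathbf b(z)$ from the diagonal coordinates $\bar z_{ii}$, choosing it arbitrarily if $\bar z=0$. Each coordinate where $\bar z$ differs from $\sigma(z_0)\phi(\mathbf b(z))$ contributes at least $\sigma(z_0)$ to $E_2(\bar z)$. Also, $E_2$ is $3d$-Lipschitz for $\|\cdot\|_1$. Hence
$$\|z-\sigma(z_0)\phi(\mathbf b(z))\|_1\le(1+3d)E_1(z)+E_2(z).$$
The integral of the right side is at most $Cd^2\eta$.

**Passing to a Markov Chain.** Multiply $\rho$ by $\sigma((z_{v_1})_0)$. By (a), the resulting measure has total mass in $[1-\eta,1+\eta]$. Normalize it to a probability measure, with expectation $\mathbb E'$. Its product form makes $v_1,\dots,v_m$ a Markov chain. Append a constant state $v_{m+1}$, and let $\mathbf B=(B^1,\dots,B^m)=\mathbf b(z_{v_1})$.

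Write $g=g_{\alpha,\beta}$ and $s=\|\alpha\|+\|\beta\|$. The function $g$ is positively homogeneous and $s$-Lipschitz, and $|g(\phi(\mathbf b))|\le s\sqrt d$. So rounding changes $I_t(g)$ by at most $Cd^2\eta s$, and normalizing changes it by at most $\eta s\sqrt d$. With $\eta_1=Cd^2\eta$, we obtain
$$\Big|\,\mathbb E'\big|\mathbb E'[g(\phi(\mathbf B))\mid v_t]\big|-I_t^*(g)\Big|\le\eta_1s,\qquad2\le t\le m+1.\tag{7}$$
For $t=m+1$ there is no conditioning on either side, and (7) follows from (a).

**The State $v_t$ Nearly Determines Block $t$.** Fix $2\le t\le m$ and a bit $i$. Take $g(z)=\sigma(2z_{ii})-\sigma(z_0)$, where $z_{ii}$ lies in block $t$. Then $g(\phi(\mathbf b))=2b_i^t-1$, so $I_t^*(g)=1$. By (7), $B_i^t$ can be predicted from $v_t$ with error probability at most $3\eta_1/2$. The binary entropy of $x$ is at most $2\sqrt x$, so $\mathsf H(B_i^t\mid v_t)\le3\sqrt{\eta_1}$. Summing over bits gives, for every $t\ge1$,
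$$\mathsf H(B^{>t}\mid v_{>t})\le3d\sqrt{\eta_1}\le1.\tag{8}$$

**Block $t$ Has Large Entropy Given $v_{t+1}$.** Fix $t\in[m]$, and let $\nu$ be the conditional law of $B^t$ given $v_{t+1}$. For a set $S$ of coordinates in block $t$ and $0\le j\le q$, take
$$g(z)=\sigma\Big(\sum_{e\in S}z_e-jz_0\Big)-\sigma(\tau z_0).$$
Here $\tau\in[0,q]$ is the mean of the first term at $\phi(\mathbf b)$ for uniform $\mathbf b$. Then $I_{t+1}^*(g)=0$ and $s\le3q$. Combining (7) over $j$ by means of (2) gives
$$\mathbb E'\Big|\sum_b(\nu(b)-2^{-k})\chi_S(b)\Big|\le18q^2\eta_1.$$
Average over $S$ and apply Lemma 3.2. This yields
$$\mathbb E'\|\nu\|\le2^{-k/2}+32d^2\eta_1\le\delta:=Cd^4\eta.$$
Since $\mathsf H(\nu)\ge-2\log_2\|\nu\|$, Jensen's inequality gives
$$\mathsf H(B^t\mid v_{t+1})\ge2\log_2(1/\delta).\tag{9}$$

**Counting States.** The Markov property gives $\mathsf H(B^t\mid v_{>t})=\mathsf H(B^t\mid v_{t+1})$. By (8) and (9),
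$$\mathsf H(B^t\mid B^{>t})\ge\mathsf H(B^t\mid v_{>t})-\mathsf H(B^{>t}\mid v_{>t})\ge2\log_2(1/\delta)-1.$$
Finally, $\mathbf B$ is a function of $v_1\in[n']$. The chain rule gives $\log_2n'\ge\mathsf H(\mathbf B)\ge m(2\log_2(1/\delta)-1)$. ∎

*Proof of Theorem 4.2.* Let $k=\lceil2\log_2(1/\epsilon)\rceil$. Take $m=L$ in case (i) and $m=L-1$ in case (ii).

**The Graph.** The nodes are tuples $(t,b^0,\dots,b^L)$, with layer $t\in\{0,\dots,L\}$ and blocks in $\{0,1\}^k$. Join a node of layer $t-1$ to a node of layer $t$ when their blocks agree, except possibly block $t-1$. Nodes of layer $0$ have features $\phi(b^1,\dots,b^m)/\sqrt d$, and all other features are zero. The training set is layer $L$. Its labels are $0$ in case (i) and $+1$ in case (ii). All layers have the same size, so Assumption 3.3 holds.

As in Lemma 4.3, $Z_t$ on layer $t$ depends only on $H_{t-1}$ on layer $t-1$. Every node has $2^k$ neighbors in each adjacent layer. So this step averages over block $t-1$ and multiplies by a constant $\theta_t\in[1/3,1]$. Put $\theta=d^{-1/2}\prod_t\theta_t\ge3^{-L}d^{-1/2}$.

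**The Test Networks.** Fix a nonnegative system, and let $z_v=(P'X')_v$. Write $f_u$ and $f_u'$ for the first output coordinates on $G$ and on the system. We use two kinds of networks, in which all unspecified weight matrices are identities.

- $W_1$ has first column $\alpha/\|\alpha\|$ and zeros elsewhere.
- $W_1$ has first two columns $\alpha/s$ and $\beta/s$, where $s=\|\alpha\|+\|\beta\|$. For one $t\in\{2,\dots,m\}$, the matrix $W_t$ has first column $\pm(e_1-e_2)/2$. The other columns of both matrices are zero.

Suppose that some weights $\tilde\mu\ge0$ satisfy, for all these networks,
$$\Big|\sum_u\tilde\mu_u|f_u'|-\frac1{|T|}\sum_{u\in T}|f_u|\Big|\le\epsilon'.\tag{10}$$
Set $\pi=\theta^{-1}\tilde\mu^\top(P')^{L-m}$. Because $P'\ge0$, nonnegative channels pass unchanged through each ReLU. The first kind of network therefore gives (a) with $\eta=\epsilon'/\theta$.

For the second kind with $t<L$, add the two signs and use $\sigma(x)+\sigma(-x)=|x|$. The two terms of (10) then become $\theta I_t(g_{\alpha,\beta})/(2s)$ and $\theta I_t^*(g_{\alpha,\beta})/(2s)$. For $t=L$, a single sign already gives these values. Thus (a) and (b) both hold with $\eta=4\epsilon'/\theta$.

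**Case (i).** The zero network shows that $\sum_u\mu_u|y_u'|\le\epsilon$. So (10) holds with $\tilde\mu=\mu$ and $\epsilon'=2\epsilon$. Lemma 4.5 gives the claim.

**Case (ii).** Here $f_u=f$ is the same at all training nodes. Write $\ell(z,y)=\ln2-yz_1/2+\kappa(z_1)$, where $\kappa(x)=\ln\cosh(x/2)$. Compare the risks at zero, at $w$, and at $w$ with $W_L$ negated. This gives
$$\Big|\sum_u\mu_u-1\Big|\le2\epsilon,\qquad\Big|\sum_u\mu_uy_u'f_u'-f\Big|\le2\epsilon,\qquad\sum_u\mu_u\kappa(f_u')\le\kappa(f)+2\epsilon.\tag{11}$$

For a coordinate $e$ and a sign, let the first layer compute $\sigma(z_0)/2$ and $\sigma(\pm z_e)/2$. Pass both channels on, and output half their sum. This network has $f\in[\theta/4,1]$, so $\kappa'(f)\ge c\theta$. The tangent inequality for the convex function $\kappa$ at $f$, together with (11), gives $\sum_u\mu_uf_u'\le f+C\epsilon/\theta$. The middle inequality in (11) then gives $\sum_{y_u'=-1}\mu_uf_u'\le C\epsilon/\theta$. Summing over $e$ and both signs,
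$$\sum_{y_u'=-1}\mu_u\sum_v\big((P')^{L-1}\big)_{uv}\|z_v\|_1\le Cd\epsilon/\theta.$$

The inner sum bounds $|f_u'|$ for every $w\in\mathcal W$. Let $\tilde\mu$ be the restriction of $\mu$ to the label $+1$. By (11), $|\sum_u\tilde\mu_uf_u'-f|\le Cd\epsilon/\theta$ for every $w$. Since $m<L$, all test networks have nonnegative outputs. So (10) holds with $\epsilon'=Cd\epsilon/\theta$, and Lemma 4.5 applies with $\eta=C\,9^Ld^2\epsilon$. ∎

### 4.2 Bounds for Signed Graphs and General Summaries

The preceding proof needs the path weights to form a measure. Once cancellation is allowed, the exponent no longer grows with the depth.

**Theorem 4.6 (Signed Condensation).** *Under Assumptions 3.3–3.5, let $J=\lceil\log_2(8/\epsilon)\rceil$. Then $G$ has $\epsilon$-condensations that are forests with edge weights $\pm1$ and*

*(i) uniform training weights on the roots, with at most $p\,\epsilon^{-4}(CLJ)^{4L}$ nodes;*

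*(ii) real training weights on the roots, with at most $p\,\epsilon^{-2}(CLJ)^{2L+1}$ nodes.*

The forests in Theorems 4.1 and 4.6 are obtained by computing $PX$ and $r_1,\dots,r_L$ and then sampling. No network is trained or evaluated.

The remaining exponential factor in $L$ disappears if the summary need not be a graph. An *$\epsilon$-summary of $b$ bits* is a $b$-bit encoding of $G$ from which a fixed decoder recovers $R_G$ within $\epsilon$ on all of $\mathcal W$.

**Theorem 4.7 (General Summaries).** *Fix a loss with $K$ labels. Under Assumptions 3.3–3.5, all graphs have $\epsilon$-summaries of*
$$C\,(h+\log K)\,p^2\log^2(2L/\epsilon)\,\epsilon^{-2}$$
*bits. Conversely, for $\ell(z,y)=|z_1|$, $d\ge C\log^2(1/\epsilon)$ and $\epsilon\le c$, at least $c\,\epsilon^{-2}/\log^{12}(1/\epsilon)$ bits are necessary.*

The proofs are in Appendices A.2 and A.3.

### 4.3 Comparison

The table shows the dependence on $\epsilon$ at fixed depth, omitting logarithms and factors polynomial in $p$.

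| Representation | Upper bound | Lower bound |
|---|---|---|
| Nonnegative graph (nodes) | $\epsilon^{-2L}$ | $\epsilon^{-2L}$ |
| Signed edges (nodes) | $\epsilon^{-4}$ | not studied |
| Signed edges and training weights (nodes) | $\epsilon^{-2}$ | not studied |
| Arbitrary summary (bits) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

The query bound of Sato et al. (2022) has the same exponent as Theorem 4.1, but it concerns one network and bounded degree ratios. Theorem 4.1 gives one graph for all networks, with no condition on the degrees. Theorem 4.2 shows that the exponent is not an artifact of sampling. It covers subgraph selection, coarsening with a nonnegative propagation matrix, and learned adjacency matrices such as those of Jin et al. (2022).

The separation already appears for two-layer GCNs, where the first and third rows are $\epsilon^{-4}$ and $\epsilon^{-2}$. It becomes superpolynomial when the depth grows. For $h=2$ and $L=\lfloor\frac12\log_3(1/\epsilon)\rfloor$, nonnegative systems may need $\epsilon^{-\Omega(\log(1/\epsilon))}$ nodes, while $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ bits always suffice.

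## 5. Discussion

We have determined the accuracy exponent of graph condensation with nonnegative weights at every fixed depth, and shown that negative weights remove its dependence on depth.

The results concern ReLU GCNs without biases and uniform preservation of the loss. Theorem 4.2 does not rule out smaller graphs that only reproduce one trained model, or that exploit special structure in the data. For the logistic loss, our bounds leave the exponent between $2L-2$ and $2L$. The encoding in Theorem 4.7 is not computationally efficient.

Two questions remain. (i) Do signed condensations of size polynomial in both $L$ and $1/\epsilon$ exist? (ii) Can negative edges alone achieve the exponent $2$?

## Appendix A. Proofs

### A.1 Basic Results

*Proof of Lemma 3.1.* For independent centered vectors in a Hilbert space and $\lambda>0$, Pinelis and Sakhanenko (1986) prove
$$\mathbb E\cosh(\lambda\|S\|)\le\prod_i\mathbb E\big(e^{\lambda\|Y_i\|}-\lambda\|Y_i\|\big).$$
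Let $s_i=\|Y_i\|_\psi$. If $\lambda s_i\le1$, then $e^x-x\le e^{x^2}$ and Jensen's inequality bound the $i$th factor by $e^{\lambda^2s_i^2}$. Otherwise, the inequality $\lambda x\le\lambda^2s_i^2/2+x^2/(2s_i^2)$ bounds it by $\sqrt2\,e^{\lambda^2s_i^2/2}\le e^{\lambda^2s_i^2}$.

Markov's inequality with $\lambda=s/(2V)$ gives the tail bound. Integrating the tail gives $\mathbb Ee^{\|S\|^2/(12V)}\le1+\int_1^\infty2u^{-3}\,du=2$. ∎

*Proof of Lemma 3.2.* Let $Y=\sum_b\gamma(b)\chi_S(b)$. Since $a$ is injective, $\mathbb EY^2=\|\gamma\|^2$.

We claim that the images under $a$ of four distinct points cannot sum to zero modulo 2. If they did, every polynomial of degree at most two over $\mathbb F_2$ would sum to zero on these points. Now choose a coordinate that splits the four points, and keep a side with at most two of them. If two remain, choose a coordinate that separates them. The product of the corresponding literals equals one at exactly one of the four points, a contradiction.

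Hence only quadruples that form two equal pairs contribute to $\mathbb EY^4$, and $\mathbb EY^4\le3\|\gamma\|^4$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\|\gamma\|/\sqrt3$. ∎

### A.2 Results for Signed Graphs

**Lemma A.1.** *For every node $u$, $t\in[L]$ and $j\in[J]$, there is a random formula $\Phi_{t,j}(u)$ of height $t$, mass at most $(2J)^{t-1}$ and size at most $4^j(70LJ)^{2t-2}$ such that, for every $w\in\mathcal W$,*
$$\|\Phi_{t,j}(u)-F_t(u)\|_\psi\le\frac tL\,2^{-j}.$$

*Proof.* Set $\Phi_{t,0}=0$, whose error has $\psi$-norm at most $2$. For $j\ge1$, set $\Phi_{1,j}(u)=\xi_u$, which is exact. Let $M=1600L^2J$. For $t\ge2$, define
$$\Phi_{t,j}(u)=\sum_{i=1}^j\frac1{M4^{j-i}}\sum_{n=1}^{M4^{j-i}}\Big[\sigma(\Phi_{t-1,i}(v_{i,n}))-\sigma(\Phi_{t-1,i-1}(v_{i,n}))\Big]W_t.$$
The nodes $v_{i,n}\sim Q_t(u,\cdot)$ are independent, and each subformula uses fresh randomness. Zero subformulas are dropped.

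The mean telescopes to $\mathbb E[\sigma(\Phi_{t-1,j}(v))]W_t$. By (5) and induction, it differs from $F_t(u)$ by at most $(t-1)2^{-j}/L$ in $\psi$-norm.

Both terms in a bracket approximate $\sigma(F_{t-1}(v_{i,n}))$. So the bracket has $\psi$-norm at most $5\cdot2^{-i}$, and at most $10\cdot2^{-i}$ after centering. By Lemma 3.1, the fluctuation around the mean has $\psi$-norm at most
$$4\Big(\sum_{i=1}^j\frac{100\cdot4^{-i}}{M4^{j-i}}\Big)^{1/2}\le40\sqrt{J/M}\;2^{-j}=\frac{2^{-j}}L.$$
This proves the error bound.

The mass grows by a factor of at most $2J$ per layer. Suppose that level $i$ has size at most $4^is$ at height $t-1$, where $s\ge1$. Then level $j$ has size at most $1+2MJ4^js\le4^j(70LJ)^2s$ at height $t$. ∎

*Proof of Theorem 4.6.* For (i), apply Lemma 4.4 to $\Phi_{L,J}(u)$ with $\Lambda=(2J)^{L-1}$.

For (ii), we also telescope the loss. Draw $u\in T$ with probability proportional to $1+r(u)$, and let
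$$\omega_u=\frac{|T|^{-1}\sum_{v\in T}(1+r(v))}{1+r(u)}$$
be its importance weight. By (4), $\omega_u\le2$ and $\omega_ur(u)\le2$. Define $Y_0=\omega_u\ell(0,y_u)$, and for $i\in[J]$ define
$$Y_i=\omega_u\big[\ell(r(u)\Phi_{L,i}(u),y_u)-\ell(r(u)\Phi_{L,i-1}(u),y_u)\big].$$
Then $\|Y_i\|_\psi\le10\cdot2^{-i}$ for $0\le i\le J$.

Let $R'$ be the sum over $i$ of the average of $M'4^{J-i}$ copies of $Y_i$, with all copies independent. By Lemma 4.3, $R'$ is the risk of a forest whose roots have weights $\pm\omega_u/(M'4^{J-i})$.

For fixed $w$, telescoping and (4) give $|\mathbb ER'(w)-R_G(w)|\le2^{-J}\le\epsilon/8$. Lemma 3.1 gives
$$\mathbb P\big(|R'(w)-\mathbb ER'(w)|>\epsilon/4\big)\le2e^{-cM'/J}.$$
By (3), the difference $R'-R_G$ is $3(2J)^L$-Lipschitz. There is a net of radius $\epsilon/(6(2J)^L)$ whose size has logarithm at most $CpLJ$. For $M'=\lceil CpLJ^2\rceil$, a union bound shows that the forest is an $\epsilon$-condensation with probability at least $1/2$. Its number of nodes is at most
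$$4(J+1)M'4^J(70LJ)^{2L-2}\le p\,\epsilon^{-2}(CLJ)^{2L+1}.\qquad∎$$

### A.3 Results for General Summaries

We use three published facts. The Gaussian width of a bounded set $V$ is $\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is a standard Gaussian vector.

- Gaussian width is unchanged by taking convex hulls. By the Sudakov–Fernique inequality, it does not increase under 1-Lipschitz maps (Vershynin, 2018).
- By Gaussian concentration, a union of $K$ sets of width at most $a$, all contained in the ball of radius $b$, has width at most $a+b\sqrt{2\ln K}$.
- Let a class of functions map $N$ points to $[-2,2]$, and let $\gamma\le1$. Suppose that its fat-shattering dimension at scale $c\gamma$ is at most $D$, where $D\ge1$. Then it has a sup-norm $\gamma$-cover by at most $\exp(CD\log^2(2N/\gamma))$ of its members (Alon et al., 1997).

*Proof of Theorem 4.7.* **Upper Bound.** We regard the graphs as a class of functions on $\mathcal W$. Fix $w^1,\dots,w^m\in\mathcal W$, and define subsets of $(\mathbb R^h)^m$ by
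$$V_1=\{(\xi W_1^i)_i:\|\xi\|\le1\},\qquad V_t=\mathrm{conv}\{(\sigma(v_i)W_t^i)_i:v\in V_{t-1}\}.$$
These sets are convex and contain zero. By (5), the values of $F_L(u)$ at $w^1,\dots,w^m$ form a point of $V_L$, for every graph and node.

The width of $V_1$ is at most $(\sum_i\|W_1^i\|_F^2)^{1/2}\le\sqrt{mh}$. By the first fact, the width of $V_L$ is also at most $\sqrt{mh}$, whatever the depth.

For $j\ge0$, let $S_j$ consist of zero and all vectors $(\ell(2^jv_i,y))_i$ with $v\in V_L$ and $y$ a label. Put $\Gamma_j=\sup_{s\in S_j}\langle g,s\rangle\ge0$. The first two facts give
$$\mathbb E\Gamma_j\le C2^j\sqrt{m(h+\log K)}.$$

Assign each training node to the least $j\ge0$ with $r(u)\le2^j$. Its vector of losses lies in $S_j$. By (4), at most a fraction $4^{1-j}$ of the training nodes is assigned to $j$. Therefore
$$\mathbb E\sup_G\sum_{i=1}^mg_iR_G(w^i)\le\sum_{j\ge0}4^{1-j}\,\mathbb E\Gamma_j\le C\sqrt{m(h+\log K)}.$$

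If the points $w^i$ are shattered at scale $\gamma$, choose $G$ according to the signs of $g$. This shows that the left side is at least $\gamma m\sqrt{2/\pi}$. So the fat-shattering dimension at scale $\gamma$ is at most $C(h+\log K)/\gamma^2$.

Every $R_G$ is 1-Lipschitz and bounded by $2$. Apply the third fact with $\gamma=\epsilon/2$ on an $(\epsilon/4)$-net of $\mathcal W$ of size at most $(12L/\epsilon)^p$. The resulting functions form an $\epsilon$-cover on all of $\mathcal W$. Encode $G$ by the index of an element of this cover within $\epsilon$ of $R_G$.

**Lower Bound.** For $U\subset\{0,1\}^k$ of size $2^{k-1}$, take the edgeless graph with features $(1,a(b))/\sqrt{1+q}$ for $b\in U$, padded with zeros. Let every node be a training node, and let $\nu_U$ be the uniform distribution on $U$.

If $U$ and $U'$ have the same summary, their risks differ by at most $2\epsilon$ everywhere. Networks that compute a single ReLU, identity (2), and Lemma 3.2 then give $\|\nu_U-\nu_{U'}\|\le Cq^3\epsilon$.

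By the Gilbert–Varshamov argument, there are $2^{c2^k}$ such sets whose pairwise symmetric differences have size at least $2^{k-3}$. Any two of them satisfy $\|\nu_U-\nu_{U'}\|\ge2^{-(k+1)/2}$. Choose the largest $k$ with $2^{-(k+1)/2}>Cq^3\epsilon$. Then all these sets need different summaries, which requires $c2^k\ge c\,\epsilon^{-2}/\log^{12}(1/\epsilon)$ bits. ∎
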